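# Generalized Reweighting Can Steer a Wide Neural Network to Any Interpolator

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting and distributionally robust optimization both train a model by reweighting its samples. Zhai et al. (2023) called such methods generalized reweighting (GRW). They proved that, at small learning rates, GRW leads a wide neural network to the same function as empirical risk minimization (ERM), and concluded that GRW cannot achieve distributionally robust generalization. We determine the learning rates for which this is true, in their regression model with one hidden layer of width $m$ and a tanh-type activation. Every convex neighborhood of the uniform weights has an explicit threshold, strictly below the stability limit of ERM. Below the threshold, all weight schedules end within $O(1/m)$ of ERM. Between the threshold and the stability limit, ERM still finds the kernel interpolator, but GRW is *universal*: $O(\log m)$ reweighted steps followed by ordinary ERM can approximate any continuous function that fits the training set. The neural tangent kernel stays asymptotically constant throughout. In this range GRW can match any learner with continuous predictions on every test distribution with an input density. We also find the cost of leaving the ERM solution: it takes $\Theta(\log m)$ steps and a cumulative training loss of $\Theta(m^{2/3})$.

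## 1 Introduction

A model trained by ERM can perform badly when the test distribution differs from the training distribution. The standard remedies change the weights of the training samples. Importance weighting (Shimodaira, 2000) fixes the weights in advance, while distributionally robust optimization (DRO) updates them during training (Duchi & Namkoong, 2018; Sagawa et al., 2020a).

For overparameterized models trained to convergence, these remedies often have little effect (Byrd & Lipton, 2019; Sagawa et al., 2020a;b). Zhai et al. (2023) gave a general explanation. In a linear model every update lies in the span of the inputs, and this span determines the interpolator whatever the weights are. A wide network stays close to its linearization, so it inherits this property. They concluded that progress requires new losses or methods outside the GRW class.

Their theorem for networks assumes a sufficiently small learning rate. This looks like a technical condition, since the span argument is valid at every learning rate. One would expect the conclusion to survive as long as training converges and the neural tangent kernel (NTK) does not move. We show that it can fail completely under both conditions.

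**Main contributions.** We prove that **reweighting passes, at an explicit learning rate, from having no effect on a wide network to having complete control over it.**

1. Below the threshold, every weight schedule ends within $O(1/m)$ of ERM (Corollary 3).
2. Above it, at learning rates where ERM is still stable, GRW can approach *every* continuous interpolator, uniformly on the input domain (Theorem 4). The data, loss, initialization and learning rate are those of ERM. Such learning rates exist even if each weight may differ from $1/n$ by only one percent.
3. For arbitrary weights and learning rates, the final distance from the kernel interpolator is $O((1+\mathcal E)^{3/2}/m)$, where $\mathcal E=o(m)$ is the training loss summed over all steps (Theorem 2). The resulting scale $\mathcal E\asymp m^{2/3}$ is tight (Theorem 6).

The second result is the main one. It shows that the GRW class is rich enough for distributionally robust generalization without regularization, early stopping or a new loss. The third explains why familiar members of the class do not benefit in this model: a method that keeps its training loss under control cannot use this freedom. Appendix A discusses earlier work and the ideas that we borrow.

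## 2 Preliminaries

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$. The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathbb R$. We write $Y=(y_i)_i$ and $f(X)=(f(x_i))_i$. The loss is $\ell(\hat y,y)=\frac12(\hat y-y)^2$. The empirical risk is $\hat{\mathcal R}(f)=\frac1n\sum_i\ell(f(x_i),y_i)$, and $\mathcal R(f;P_{\rm test})$ is the expected loss under a test distribution.

We use the network and initialization of Zhai et al. (2023, Section 4.2) with one hidden layer. Fix $\beta>0$ and put $\tilde x=(x/\sqrt d,\beta)\in\mathbb R^{d+1}$. Then

$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle z_j,\tilde x\rangle)+\beta b,\qquad z_j^{(0)}\sim\gamma:=\mathcal N(0,I_{d+1}),\quad a_j^{(0)}=0,\quad b^{(0)}\sim\mathcal N(0,1).\tag{1}$$

All parameters $\theta=(a,z,b)$ are trained. All widths share one sequence of independent initial values, and "almost surely" refers to that sequence. Constants may depend on it and on the problem, but never on $m$.

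**Assumption 1.** The activation $\sigma$ is odd, $\sigma'$ is positive and strictly decreasing on $[0,\infty)$, and $\sigma$ extends to a bounded holomorphic function on a strip around the real axis.

Examples are tanh, erf and arctan. The limiting NTK is

$$\Theta(x,x')=\mathbb E_{z\sim\gamma}[\sigma(\langle z,\tilde x\rangle)\sigma(\langle z,\tilde x'\rangle)]+\beta^2,$$

and $\Theta$ also denotes its Gram matrix on the training inputs.

**Assumption 2.** The inputs are distinct. Some $d+2$ of them are in general position, meaning that any $d+1$ of these are affinely independent. The graph of the nonzero entries of $\Theta$ is connected.

This holds with probability one if $n\ge d+2$ inputs are drawn independently from a density, because $\Theta(x,x')$ is positive near the diagonal and real analytic off it. The matrix $\Theta$ is positive definite by Lemma 7. The *kernel interpolator* is

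$$f_\Theta(x)=\beta b^{(0)}+\Theta(x,X)\,\Theta^{-1}(Y-\beta b^{(0)}\mathbf 1).\tag{2}$$

We write $f_{\rm lin}$ for the same expression with the initial NTK of the width-$m$ network. Almost surely, $\|f_{\rm lin}-f_\Theta\|_\infty\to0$.

## 3 Generalized Reweighting and Its Critical Learning Rate

A *schedule* is a sequence of probability vectors $q^{(t)}\in\mathbb R^n$. As in DRO, the weights may depend on the current model. GRW with learning rate $\eta$ is the iteration

$$\theta^{(t+1)}=\theta^{(t)}-\eta\sum_{i=1}^n q_i^{(t)}\nabla_\theta\,\ell(f^{(t)}(x_i),y_i).\tag{3}$$

ERM is the constant schedule $\bar q=(1/n,\dots,1/n)$. When the parameters converge, $f^{(\infty)}$ denotes the limiting function.

Let $\mathcal Q$ be the set of allowed weights. It can be any compact convex set of strictly positive probability vectors whose interior $\mathcal Q^\circ$, relative to the simplex, contains $\bar q$. One example is the set of probability vectors with $|nq_i-1|\le0.01$ for all $i$. With $Q=\operatorname{diag}(q)$, define

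$$\Lambda(q)=\lambda_{\max}(\Theta Q)=\max_{r\ne0}\frac{r^\top Qr}{r^\top\Theta^{-1}r},\qquad \eta_{\rm ERM}=\frac2{\Lambda(\bar q)},\qquad\eta_{\mathcal Q}=\frac2{\max_{q\in\mathcal Q}\Lambda(q)}.\tag{4}$$

The number $\eta_{\rm ERM}$ is the usual stability limit of gradient descent.

**Proposition 1.** *For every such $\mathcal Q$, we have $\eta_{\mathcal Q}<\eta_{\rm ERM}$.*

The gap can be large. As $\mathcal Q$ fills the simplex, $\eta_{\mathcal Q}$ tends to $2/\max_i\Theta_{ii}$. The limiting ratio $\eta_{\rm ERM}/\eta_{\mathcal Q}$ is then at least the effective rank $\operatorname{tr}\Theta/\lambda_{\max}(\Theta)$.

Assumptions 1 and 2 are in force in all our results. The proofs are in Appendix B.

## 4 Theoretical Results for Stable Training

### 4.1 Linear Models

In the linearized network, the parameters move in the span of the $n$ initial gradients. Every schedule that drives the training loss to zero therefore converges to $f_{\rm lin}$, at any learning rate (Zhai et al., 2023, Theorem 1, following Gunasekar et al., 2018).

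The weights do control the *residual* $r=f(X)-Y$, which at infinite width evolves by $r\mapsto(I-\eta\Theta Q)r$. If $\eta<\eta_{\mathcal Q}$, every allowed step contracts it in a common norm. If $\eta_{\mathcal Q}<\eta<\eta_{\rm ERM}$, a schedule can inflate the residual and then remove it again. A linear model keeps no trace of such an excursion, but a network does.

### 4.2 Wide Neural Networks

We measure the excursions of a run by its *cumulative training loss* $\mathcal E=\sum_{t\ge0}\hat{\mathcal R}(f^{(t)})$.

**Theorem 2.** *Fix any $\eta>0$. Almost surely there are $c,C>0$ such that, for all large $m$, every schedule with $\mathcal E\le cm$ converges and satisfies*

$$\|f^{(\infty)}-f_{\rm lin}\|_\infty\le C\,\frac{(1+\mathcal E)^{3/2}}m.$$

Here the weights need not converge or stay away from zero.

**Corollary 3.** *Let $\eta<\eta_{\rm ERM}$. Almost surely there are $c,C>0$ such that the following hold for all large $m$.*

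*(i) ERM converges, and $\|f^{(\infty)}_{\rm ERM}-f_{\rm lin}\|_\infty\le C/m$.*

*(ii) If $\eta<\eta_{\mathcal Q}$, every schedule in $\mathcal Q$ converges, and $\|f^{(\infty)}-f^{(\infty)}_{\rm ERM}\|_\infty\le C/m$.*

*(iii) Every schedule with $q^{(t)}=\bar q$ for all $t\ge c\log m$ converges, and $\|f^{(\infty)}-f^{(\infty)}_{\rm ERM}\|_\infty\le C/\sqrt m$.*

To differ from ERM by a constant, a schedule therefore needs $\eta\ge\eta_{\mathcal Q}$, a reweighting phase of length $\Omega(\log m)$, and $\mathcal E=\Omega(m^{2/3})$. The next section shows that none of these three requirements can be strengthened.

## 5 Theoretical Results Above the Threshold

### 5.1 Wide Neural Networks Reach Every Interpolator

**Theorem 4 (Universality).** *Let $\eta_{\mathcal Q}<\eta<\eta_{\rm ERM}$. Almost surely the following holds. For every continuous $g:\mathcal X\to\mathbb R$ with $g(X)=Y$ and every $\delta>0$, there are an integer $N$ and a constant $C$ such that, for all large $m$, some schedule in $\mathcal Q$ has these properties.*

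*(i) The parameters converge, $f^{(\infty)}(X)=Y$, and $\|f^{(\infty)}-g\|_\infty\le\delta$.*

*(ii) $q^{(t)}=\bar q$ for all $t\ge C\log m$.*

*(iii) At all times, every $a_j$, every $z_j$ and every value of the NTK on $\mathcal X\times\mathcal X$ is within $Cm^{-1/(2N)}$ of its initial value.*

*(iv) $\mathcal E\le Cm^{1-1/N}$.*

In other words, the labels determine the trained network at the training inputs, and the sample weights can determine it everywhere else. By (ii), the schedule satisfies the assumption of Zhai et al. (2023) that the weights converge to positive limits. There is no conflict with their theorem, because our learning rate is not arbitrarily small and our schedule depends on the width. By (iii), an asymptotically constant NTK does not imply that training ends near the kernel predictor.

**Corollary 5.** *Let $\eta_{\mathcal Q}<\eta<\eta_{\rm ERM}$, and let $\hat g$ be a continuous predictor produced by any learning algorithm. It need not interpolate. Almost surely there are schedules in $\mathcal Q$, one for each large $m$, whose limits interpolate and satisfy*

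$$\lim_{m\to\infty}\mathcal R(f^{(\infty)};P_{\rm test})=\mathcal R(\hat g;P_{\rm test})$$

*for every $P_{\rm test}$ that has square-integrable labels and gives no mass to the training inputs. The schedules do not depend on $P_{\rm test}$.*

So any worst-group risk that such a learner attains is also attained by GRW in the wide limit. For a concrete separation from ERM, let $d\ge2$, let the labels be a nonconstant affine function of the input, and let $\hat g$ be the affine least-squares fit. The risk of GRW then tends to zero on every group with an input density. The risk of ERM has a positive limit on each of them. Indeed, $f_\Theta$ is bounded and real analytic on the connected set $\mathbb R^d\setminus\{x_1,\dots,x_n\}$, so it agrees with the target only on a null set.

**Theorem 6.** *Let $\eta_{\mathcal Q}<\eta<\eta_{\rm ERM}$ and $d\ge3$, and suppose that the inputs are pairwise linearly independent. Almost surely, for all large $m$, some schedule in $\mathcal Q$ has $\mathcal E=O(m^{2/3})$ and $\|f^{(\infty)}-f^{(\infty)}_{\rm ERM}\|_\infty\ge1$.*

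### 5.2 How the Schedule Is Built

The basic move is a *pulse*. The schedule inflates the residual from almost zero to size $\epsilon\sqrt m$, takes one step with freely chosen weights, and deflates the residual again. The effect on the neurons is a power series in $\epsilon$. Its even terms move the hidden weights. Its odd terms move the output weights, and the term of order $N$ changes the function by order $\epsilon^N\sqrt m$. To use that term we take $\epsilon=m^{-1/(2N)}$. Two difficulties remain.

First, the odd terms of lower order are then enormous and must cancel exactly, although training cannot be run backwards. What we can do is change the sign of a pulse. Arranging sequences of pulses with signs in the Thue–Morse pattern removes the unwanted odd terms (Lemma 11). The even terms survive, but they move each neuron by only $o(1)$.

Second, the available terms must span a dense set of functions. Put $\sigma_i(z)=\sigma(\langle z,\tilde x_i\rangle)$ and $\sigma_i'(z)=\sigma'(\langle z,\tilde x_i\rangle)$. For $u\in\mathbb R^n$ let $w_u(z)=\sum_iu_i\sigma_i'(z)\tilde x_i$. Varying the free step brings in the inverse Jacobian of a gradient step, and hence all powers of the Hessian of the network (Lemma 14). These powers give the functions

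$$\varphi_{u,k,i}(x)=\mathbb E_{z\sim\gamma}\big[\|w_u(z)\|^{2k}\,\sigma_i(z)\,\sigma(\langle z,\tilde x\rangle)\big],\qquad k\ge1,\tag{5}$$

whose span is dense in $C(\mathcal X)$ (Lemma 15).

## 6 Discussion

### 6.1 Distributionally Robust Generalization and Future Directions

Our results separate two explanations for the failure of reweighting. One is that sample weights cannot express a different implicit bias. Theorem 4 rules this out, even at infinite width. The other is that common schedules are too stable to have an effect, and Theorem 2 makes this quantitative.

A natural next question is whether a simple rule, such as periodically overweighting a small group past its stability limit, moves the model in a useful direction. There is also a consequence for security. In this model, a party that sees the parameters and controls only the weights of clean samples can plant any continuous behavior away from the training set, while the final training loss is zero.

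### 6.2 Limitations

(i) We treat one hidden layer, sigmoidal activations, the squared loss and $n\ge d+2$. We do not cover deeper networks, the logistic loss, weights that must be constant within groups, or the boundary case $\eta=\eta_{\mathcal Q}$.

(ii) Theorem 4 describes the power of the GRW class and is not a practical algorithm. Its schedules need precise feedback and cause large temporary losses. We do not bound the required width in terms of $n$, $g$ and $\delta$.

## 7 Conclusion

For the wide networks studied here, the equivalence of GRW and ERM holds up to the learning rate at which some allowed weighting becomes unstable. Between that rate and the stability limit of ERM, a reweighting phase of logarithmic length can select any continuous interpolator. Reweighting can therefore improve over ERM, but only by giving up stability for part of training.

## A Related Work

### A.1 Reweighting under overparameterization

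Xu et al. (2021) showed that fixed importance weights do not change the limiting direction of a linear classifier. Known ways to recover an effect include regularization (Sagawa et al., 2020a), early stopping (Zhao & Thrampoulidis, 2026) and modified losses (Kini et al., 2021; Wang et al., 2022; Lu et al., 2022). Theorem 4 uses none of them.

### A.2 Wide networks and large learning rates

The NTK description is due to Jacot et al. (2018) and Lee et al. (2019). Corrections of order $1/m$ under stable training are familiar from Dyer & Gur-Ari (2020) and Huang & Yau (2020). What Theorem 2 adds is the tight dependence on $\mathcal E$ for arbitrary schedules.

Loss spikes can move a wide network away from its linearization (Lewkowycz et al., 2020). Minibatch sampling can trigger them at rates where full-batch training is stable (Zhu et al., 2024; Gess & Heydecker, 2026). Our pulses use the same instability. They stop before the kernel changes appreciably, and we identify the closure of the set of predictors that they can reach.

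### A.3 Controlling the training process

Shumailov et al. (2021) showed experimentally that reordering clean data can plant backdoors. Lie brackets of gradient fields have been used to study implicit bias (Li et al., 2022) and the order of training tasks (Sweeney, 2026). Abbe & Sandon (2020) emulate general learning algorithms by SGD on specially constructed networks. In Corollary 5 the network and its initialization are standard.

We borrow several ideas from control theory. The maximal-rank argument in Lemma 11 goes back to Krener (1974). The use of a symmetry in a free nilpotent group follows Sussmann (1987), and a similar sign recursion underlies concatenated dynamical decoupling (Khodjasteh & Lidar, 2005). The vector field obtained by differentiating a discrete step in its control, used in Lemma 14, is in the spirit of Jakubczyk & Sontag (1990). We prove the versions that we need.

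### A.4 Comparison with Zhai et al. (2023)

Their Theorem 4 covers any depth and a wider class of activations. It gives an $O(m^{-1/4})$ gap between GRW and ERM for convergent weights and sufficiently small learning rates. In our narrower model, Corollary 3(ii) extends it to all schedules in $\mathcal Q$ and all $\eta<\eta_{\mathcal Q}$. Our Theorem 4 shows that the opposite conclusion holds immediately above $\eta_{\mathcal Q}$.

## B Proofs

Let $\nu_m$ be the empirical measure of $z_1^{(0)},\dots,z_m^{(0)}$. We fix an initialization for which $\nu_m\to\gamma$ weakly and $\beta b^{(0)}\mathbf 1\ne Y$. This event has probability one, and the rest of the argument is deterministic. We use the fact that weak convergence is uniform over any uniformly bounded equicontinuous family of test functions (Ranga Rao, 1962). Quotients and powers of vectors are taken entrywise.

### B.1 Background on the Rescaled Dynamics

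The first lemma is standard (cf. Leshno et al., 1993).

**Lemma 7.** *If a finite signed measure $\mu$ on $\mathcal X$ satisfies $\int\sigma(\langle z,\tilde x\rangle)\,d\mu(x)=0$ for all $z$, then $\mu=0$. In particular, $\Theta$ is positive definite.*

*Proof.* Differentiating in the first $d$ coordinates of $z$ at $z=(0,t/\beta)$ gives $\sigma^{(|\alpha|)}(t)\int x^\alpha d\mu=0$ for all $t$ and all multi-indices $\alpha$. Since $\sigma$ is not a polynomial, all moments of $\mu$ vanish. For the last claim, take $\mu$ supported on the training inputs. ∎

A *state* is a triple $\xi=(a,\zeta,c)$, where $a:\mathbb R^{d+1}\to\mathbb R$ and $\zeta:\mathbb R^{d+1}\to\mathbb R^{d+1}$ are bounded and continuous, and $c\in\mathbb R$. States form a Banach space $\mathcal B$ under the supremum norm. For a probability measure $\nu$ and $u\in\mathbb R^n$, define

$$F_\nu(\xi;x)=\int a(z)\,\sigma(\langle z+\zeta(z),\tilde x\rangle)\,d\nu(z)+\beta c,$$

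$$J(\xi)u=\Big(\sum_iu_i\sigma(\langle z+\zeta,\tilde x_i\rangle),\ \ a\sum_iu_i\sigma'(\langle z+\zeta,\tilde x_i\rangle)\tilde x_i,\ \ \beta\sum_iu_i\Big).$$

Write $F(\xi)=(F_\nu(\xi;x_i))_i$ and $K(\xi)=DF(\xi)J(\xi)$.

A state represents the network with $a_j=a(z_j^{(0)})$, $z_j=z_j^{(0)}+\zeta(z_j^{(0)})$ and $b=\sqrt m\,c$. Its output is $f=\sqrt m\,F_{\nu_m}(\xi;\cdot)$. From now on $r=(f(X)-Y)/\sqrt m$ is the rescaled residual. With $\nu=\nu_m$, the update (3) is exactly

$$u=-\eta Qr,\qquad\xi'=\xi+J(\xi)u,\qquad r'=r+F(\xi')-F(\xi).\tag{6}$$

It starts at $\xi_0=(0,0,b^{(0)}/\sqrt m)$ and $r_0=(\beta b^{(0)}\mathbf 1-Y)/\sqrt m$. We also study (6) for other starting pairs and for $\nu=\gamma$.

By Assumption 1, $F$ and $J$ extend to bounded holomorphic maps on a ball around $0$ in the complexification of $\mathcal B$. The radius and the bound do not depend on $\nu$, so Cauchy's estimates bound all derivatives uniformly on smaller balls. We only consider $\nu$ for which $\|K(0)-\Theta\|$ is below a small constant. This includes $\gamma$, and $\nu_m$ for large $m$. All estimates are uniform over these $\nu$. Each construction below shrinks this constant and the ball finitely many times.

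Writing $r=\lambda s$ with a scalar *amplitude* $\lambda$, the step (6) becomes

$$\xi'=\xi-\lambda\eta J(\xi)Qs,\qquad s'=(I-\eta\tilde KQ)s,\qquad\tilde K=\int_0^1DF(\xi+t(\xi'-\xi))J(\xi)\,dt.\tag{7}$$

This is holomorphic in $(\xi,\lambda,s,q)$, including at $\lambda=0$. For bounded $s$ and $q$ we have $\tilde K=K(0)+O(\|\xi\|+|\lambda|)$.

Let $\tau(a,\zeta,c)=(-a,\zeta,-c)$. The *odd part* of a state is $\xi^o=(a,0,c)$, and its *even part* is $\xi^e=(0,\zeta,0)$. The definitions give

$$F(\tau\xi)=-F(\xi),\qquad J(\tau\xi)=-\tau J(\xi),\qquad K(\tau\xi)=K(\xi).\tag{8}$$

Finally, put $L_\nu\xi(x)=\int a(z)\sigma(\langle z,\tilde x\rangle)\,d\nu+\beta c$ and $L=L_\gamma$. This is the derivative of $F_\nu(\cdot\,;x)$ at $0$. Since $\sigma$ is Lipschitz,

$$\|F_\nu(\xi;\cdot)-L_\nu\xi^o\|_\infty\le C\|\xi^o\|\,\|\xi^e\|.\tag{9}$$

For each fixed $\xi$, $L_{\nu_m}\xi\to L\xi$ uniformly on $\mathcal X$. As $LJ(0)e_i=\Theta(\cdot,x_i)$, this also proves $f_{\rm lin}\to f_\Theta$.

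### B.2 Proofs for Sections 3 and 4

#### Proof of Proposition 1

The function $\Lambda$ is convex by (4). If its maximum over $\mathcal Q$ were attained at the interior point $\bar q$, it would be constant on $\mathcal Q$. Take any $q\in\mathcal Q^\circ$ and a maximizer $r$ in (4). The linear function $q'\mapsto r^\top Q'r$ would then be maximal over $\mathcal Q$ at the interior point $q$, so all $r_i^2$ would be equal. But for each sign vector $r$, the equation $Qr=\Lambda\Theta^{-1}r$ determines $q$. So $\mathcal Q^\circ$ would be finite, which is false. ∎

#### Proof of Theorem 2

Near $0$ the matrix $K(\xi)$ has a bounded inverse. Define

$$\pi(\xi,r)=\xi-J(\xi)K(\xi)^{-1}r,\qquad R(\xi,r,u)=\pi(\xi',r')-\pi(\xi,r),$$

where $\xi'$ and $r'$ are given by (6) with $u$ as a free variable. Put $w=\|r\|+\|u\|$. Since $r'=r+K(\xi)u+O(\|u\|^2)$, the first-order terms cancel and $R=O(w^2)$. Cauchy's estimate gives $D_\xi R=O(w^2)$ as well.

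By (8), $R(\tau\xi,-r,-u)=\tau R(\xi,r,u)$. At an even state, $R^o$ is therefore an odd function of $(r,u)$ and has no quadratic term. Hence

$$\|R\|\le Cw^2,\qquad\|R^o\|\le Cw^2(w+\|\xi^o\|).\tag{10}$$

Let $\epsilon^2=(1+\mathcal E)/m$ and $\pi_t=\pi(\xi_t,r_t)$. We have $\sum_t\|r_t\|^2\le2n\epsilon^2$, $\|u_t\|\le\eta\|r_t\|$ and $\|\pi_0\|\le C\epsilon$. If the states up to time $t$ lie in the ball where (10) holds, then $\|\pi_{t+1}-\pi_0\|\le C\epsilon^2$, and so

$$\|\xi_{t+1}\|\le\|\pi_{t+1}\|+C\|r_{t+1}\|\le C\epsilon.$$

For small $c$ and large $m$, induction gives this bound for all $t$. By (10), $\pi_t$ converges. Since $r_t\to0$, $\xi_t$ has the same limit $\xi_\infty$, and

$$\|\xi_\infty-\pi_0\|\le C\epsilon^2,\qquad\|\xi_\infty^o-\pi_0^o\|\le C\epsilon^3.$$

The state $\pi_0=\xi_0-J(0)K(0)^{-1}r_0$ is odd, and $\sqrt m\,L_{\nu_m}\pi_0=f_{\rm lin}$. In particular $\|\xi_\infty^e\|\le C\epsilon^2$. Now (9) gives $\|f^{(\infty)}-f_{\rm lin}\|_\infty\le C\sqrt m\,\epsilon^3$, as claimed. ∎

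#### Proof of Corollary 3

**Lemma 8.** *Let $\mathcal Q'$ be a compact set of strictly positive weights on which $\eta\Lambda<2$. There are $\rho<1$ and $C$ such that, from any sufficiently small pair $(\xi,r)$, every schedule in $\mathcal Q'$ satisfies $\|r_t\|\le C\rho^t\|r\|$ and $\sum_t\|\xi_{t+1}-\xi_t\|\le C\|r\|$.*

*Proof.* In the norm $\|\Theta^{-1/2}r\|$, the map $I-\eta\Theta Q$ has operator norm $\|I-\eta\Theta^{1/2}Q\Theta^{1/2}\|$. This is uniformly below $1$ on $\mathcal Q'$. By (7), the residual contracts by a fixed factor while the pair remains small. Each step moves the state by at most $C\|r_t\|$, so by induction the pair does remain small. ∎

Parts (i) and (ii) follow because Lemma 8 gives $\mathcal E=O(1)$, and Theorem 2 applies.

For (iii), equation (7) gives $\|r_{t+1}\|\le C_1\|r_t\|$ for any weights while the pair is small, with some $C_1\ge2$. Choose $c$ so that $C_1^{c\log m}\le m^{1/6}$. The residual and the state are then $O(m^{-1/3})$ during the reweighting phase, and Lemma 8 applies afterwards. Summing the two geometric series gives $\mathcal E=O(m^{1/3})$. Theorem 2 finishes the proof. ∎

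### B.3 Proofs for Section 5: Building Schedules

From here on, $\eta_{\mathcal Q}<\eta<\eta_{\rm ERM}$.

#### B.3.1 Steering the residual

Let $A_q=I-\eta\Theta Q$. A sequence of weight vectors $q^1,\dots,q^T\in\mathcal Q^\circ$ *steers $s$ regularly to $s'$* if $A_{q^T}\cdots A_{q^1}s=s'$ and the derivative of the left side in the weights, along the simplex, is onto $\mathbb R^n$.

This property is unchanged if $s$ and $s'$ are multiplied by the same nonzero number. By the implicit function theorem, it persists for nearby endpoints after a small change of the weights. A sequence is regular whenever a final segment of it is.

**Lemma 9.** *There are $q^+\in\mathcal Q^\circ$, $\kappa<-1$ and a vector $r_*$ with no zero entry such that $A_{q^+}r_*=\kappa r_*$. Moreover, every $s\ne0$ can be steered regularly to every nonzero multiple of $r_*$.*

*Proof.* **Step 1: choice of $q^+$.** The polynomial $p(t)=\det(\operatorname{diag}(t)-\Theta)$ has degree one in each variable. A factorization would therefore split the variables into two disjoint sets. For $i$ and $j$ in different sets, the coefficient of $\prod_{k\ne i,j}t_k$ would give $\Theta_{ii}\Theta_{jj}-\Theta_{ij}^2=\Theta_{ii}\Theta_{jj}$. This contradicts the connectedness in Assumption 2. So $p$ is irreducible, and each set $\{p=\partial_ip=0\}$ has dimension at most $n-2$.

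The point $t(q)=\Lambda(q)/q$ is a zero of $p$. We recover $q$ from it smoothly by normalizing $1/t$. Hence, for almost every $q$ in the simplex, all $\partial_ip(t(q))$ are nonzero. These numbers are the diagonal entries of the adjugate of the singular symmetric matrix $\Lambda(q)Q^{-1}-\Theta$. Its kernel is therefore spanned by a single vector with no zero entry.

Choose such a $q^+$ in the nonempty open set $\{q\in\mathcal Q^\circ:\eta\Lambda(q)>2\}$. Then $\Lambda(q^+)$ is a simple eigenvalue of $\Theta Q^+$, and its eigenvector $r_*$ has no zero entry. The matrix $A=A_{q^+}$ is self-adjoint for the inner product $r^\top Q^+r'$. Its eigenvalue $\kappa=1-\eta\Lambda(q^+)<-1$ is strictly the largest in modulus.

**Step 2: two steps of $q^+$ are regular at $r_*$.** The range of the derivative is $\mathcal H+A\mathcal H$, where $\mathcal H=\Theta\operatorname{diag}(r_*)\mathbf 1^\perp$ is the hyperplane with normal $\Theta^{-1}(1/r_*)$. Suppose $A\mathcal H\subset\mathcal H$. Then this normal is an eigenvector of $A^\top$, so $1/r_*$ is an eigenvector of $\Theta Q^+$. Since $r_*^\top Q^+(1/r_*)=1\ne0$, it must be parallel to $r_*$. Thus all $r_{*,i}^2$ are equal, and $r_*^\top Qr_*$ is the same for all probability vectors $q$. By (4), $\Lambda(\bar q)\ge\Lambda(q^+)$, contradicting $\eta<\eta_{\rm ERM}$.

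**Step 3: reaching some multiple of $r_*$.** We may assume $r_*^\top Q^+s\ne0$. Otherwise, first apply some $q\in\mathcal Q^\circ$ with $r_*^\top Qs\ne0$, which gives

$$r_*^\top Q^+A_qs=-\eta\Lambda(q^+)\,r_*^\top Qs\ne0.$$

Now $\kappa^{-k}A^ks$ tends to a nonzero multiple of $r_*$. By Step 2, for large $k$ two further steps take $A^ks$ regularly to a nonzero multiple of $r_*$. By persistence and compactness of the unit sphere, this multiple can be chosen to have norm at most $C\|s\|$.

**Step 4: reaching every multiple.** Let $\mathcal M$ be the set of $t\ne0$ such that $r_*$ can be steered regularly to $tr_*$. It is open, is closed under products, and contains $\kappa^2$ and $\kappa^3$.

The map $q\mapsto A_qr_*$ is injective, so we can choose $q\in\mathcal Q^\circ$ with $\eta\Lambda(q)<2$ and $A_qr_*\ne0$. Since $A_q$ is diagonalizable, the vectors $A_q^kr_*$ are nonzero, and they tend to zero. By Step 3, $\mathcal M$ contains a number of modulus less than $1$.

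The logarithms of the positive elements of $\mathcal M$ thus form an open additive semigroup containing both signs. Such a semigroup contains two opposite half-lines, so it is $\mathbb R$. Since $\kappa^3<0$, we get $\mathcal M=\mathbb R\setminus\{0\}$. ∎

#### B.3.2 Blocks and pulses

Feedback turns a regular sequence into an exact maneuver of the nonlinear system. We call it a *block*.

**Lemma 10.** *Suppose a sequence steers $s_0$ regularly to $s_1$. On a complex neighborhood of $(0,0,s_0,s_1)$ that does not depend on $\nu$, there are weights, holomorphic in $(\xi,\lambda,s,s')$, under which (7) takes $(\xi,s)$ to $(B(\xi,\lambda,s,s'),s')$. Moreover:*

*(a) for real arguments, the weights lie in $\mathcal Q^\circ$;*

*(b) all intermediate states are within $C|\lambda|$ of $\xi$, and all residuals are $O(|\lambda|)$;*

*(c) $B(\tau\xi,-\lambda,s,s')=\tau B(\xi,\lambda,s,s')$;*

*(d) the map $B$ for $\nu_m$ converges pointwise to the map $B$ for $\gamma$.*

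*Proof.* Perturb the weights by a real right inverse of the derivative applied to $y\in\mathbb C^n$. Write the final scaled residual as $s_1+y+\Phi(y)$. For the linear system started at $s_0$, we have $\Phi(y)=O(\|y\|^2)$. By (7), the actual $\Phi$ differs from this by

$$O(\|\xi\|+|\lambda|+\|s-s_0\|+\|K(0)-\Theta\|),$$

and so does its derivative. Choose first a small ball for $y$, and then a small neighborhood for the other variables. The map $y\mapsto s'-s_1-\Phi(y)$ is then a $\frac12$-contraction of the ball.

Its fixed point is holomorphic in the other variables and is real for real arguments. This gives (a) and (b). By (8), $\Phi$ is unchanged under $(\xi,\lambda)\mapsto(\tau\xi,-\lambda)$, which gives (c). Weak convergence of $\nu_m$ and the uniform Lipschitz bounds give pointwise convergence of $\Phi$, and hence of the fixed point. This gives (d). ∎

A *pulse* has an amplitude $\lambda$, a depth $M$, and a parameter $p=(s,q)$ in a small neighborhood of $(r_*,q^+)$ with $\sum_iq_i=1$. It starts from the residual $2^{-M}\lambda r_*$ and has five parts:

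1. $M$ blocks, each of which doubles the residual;
2. one block from $\lambda r_*$ to $\lambda s$;
3. one *free step* with weights $q$, after which the scaled residual is near $\kappa r_*$;
4. one block back to $\lambda r_*$;
5. $M$ blocks, each of which halves the residual.

Only four regular sequences are needed, and Lemma 9 supplies them.

Let $P^{[M]}_{\lambda,p}$ be the resulting map on states. The amplitudes form two geometric series, so $P^{[M]}_{\lambda,p}=\mathrm{id}+O(|\lambda|)$ on a fixed complex ball. These maps are thus uniformly Lipschitz on a smaller ball. Increasing $M$ by one adds a block of amplitude $O(2^{-M}|\lambda|)$ at each end. Hence they converge to a map $P_{\lambda,p}$, holomorphic in $(\xi,\lambda,p)$, with

$$P_{\lambda,p}=\mathrm{id}+O(|\lambda|),\qquad P_{\lambda,p}-P^{[M]}_{\lambda,p}=O(2^{-M}|\lambda|),\qquad P_{-\lambda,p}=\tau P_{\lambda,p}\tau,\qquad F\circ P_{\lambda,p}=F.\tag{11}$$

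The last identity holds because (6) conserves $r-F(\xi)$, and a pulse returns to its initial residual. Property (d) also passes to the limit.

Let a vector field $V$ act on functions by $V\phi=D\phi\,V$. There are unique holomorphic fields $V_{p,1},V_{p,2},\dots$ such that, as formal series in $\lambda$,

$$\phi\circ P_{\lambda,p}=\exp\Big(\sum_{k\ge1}\lambda^kV_{p,k}\Big)\phi.\tag{12}$$

They are defined recursively, since adding $\lambda^kV_{p,k}$ to the field changes its time-one flow by $\lambda^kV_{p,k}+O(\lambda^{k+1})$. They depend holomorphically on $p$.

Give $V_{p,k}$ degree $k$. Let $\mathfrak g_k$ be the real span of these fields and their iterated brackets of total degree $k$, over all real parameters $p$. By (11) and uniqueness, each $V\in\mathfrak g_k$ satisfies

$$\tau V(\tau\xi)=(-1)^kV(\xi),\qquad DF(\xi)V(\xi)=0.\tag{13}$$

Unless stated otherwise, these fields refer to $\nu=\gamma$. Define

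$$\mathcal V_N=\operatorname{span}\{V(0):V\in\mathfrak g_k,\ k\le N,\ k\text{ odd}\}.$$

#### B.3.3 Cancelling the lower orders

**Lemma 11.** *Let $k$ be odd. Let $\mathfrak n$ be the free real Lie algebra on finitely many generators $v_{j,l}$ of degree $l$, with $1\le l\le k$, modulo all terms of degree above $k$. In the group $\exp\mathfrak n$, put $h_j(\lambda)=\exp(\sum_l\lambda^lv_{j,l})$. For every $v\in\mathfrak n$ of degree $k$, some finite product $h$ of elements $h_j(\lambda)$ satisfies*

$$\log h=v+\text{terms of even degree}.$$

*Proof.* Let $\mathcal S$ be the semigroup of all such products. It is invariant under the dilations, which multiply degree $l$ by $t^l$ for some $t\ne0$.

We first show that $\mathcal S$ has interior. Consider all product maps $\Phi=h_{j_1}(\lambda_1)\cdots h_{j_T}(\lambda_T)$, and choose a map and a point where the rank is largest. Let $\mathfrak t\subset\mathfrak n$ be the range of $\Phi^{-1}d\Phi$ there. Append $h\,h_j(\lambda)$ on the right, with $h\in\mathcal S$. The rank cannot increase, so

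$$\operatorname{Ad}_h\big(h_j'(\lambda)h_j(\lambda)^{-1}\big)\in\mathfrak t.$$

The span $\mathfrak t_0$ of all these vectors is invariant under each unipotent map $\operatorname{Ad}_{h_j(\lambda)}$, hence under its logarithm, and hence under each $\operatorname{ad}v_{j,l}$. So $\mathfrak t_0$ is an ideal. Modulo this ideal, every curve $h_j$ has zero derivative and equals the identity. Thus $\mathfrak t_0$ contains all generators, and $\mathfrak t=\mathfrak n$.

The interior of $\mathcal S$ is closed under products and under the dilation by $-1$, which we write $h\mapsto\bar h$. Starting from an interior point, repeatedly replace $h$ by $h\bar h$. This replaces the defect $e=h^{-1}\bar h$ by

$$(h\bar h)^{-1}\bar hh=e^{-1}h^{-1}eh,$$

which lies one level deeper in the lower central series. After at most $k$ rounds we obtain an interior point with $h=\bar h$. Its logarithm has only even degrees.

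For small $t>0$ we have $h\exp(tv)\in\mathcal S$. Since $v$ is central, the logarithm of this element is $\log h+tv$. Dilating by $t^{-1/k}$ completes the proof. ∎

**Lemma 12.** *Let $k$ be odd and $V\in\mathfrak g_k$. There are real parameters $p_1,\dots,p_T$ and nonzero reals $\lambda_1,\dots,\lambda_T$ with the following property. For $\nu=\nu_m$, the map $W_\epsilon=P_{\lambda_T\epsilon,p_T}\circ\dots\circ P_{\lambda_1\epsilon,p_1}$ satisfies, for small $\epsilon>0$ and small $\xi$,*

$$W_\epsilon(\xi)^o=\xi^o+\epsilon^kv_m+O\big(\epsilon^{k+1}+\epsilon^k\|\xi\|+\epsilon\|\xi^o\|\big),\qquad\text{where }v_m\to V(0).\tag{14}$$

*Proof.* Write $V$ as a bracket expression in finitely many $V_{p,l}$, and apply Lemma 11 to the same expression in free generators. This gives $p_j$ and $\lambda_j$, independently of $\nu$. Factors with $\lambda_j=0$ are the identity and are dropped.

For any $\nu$, (12) and the Baker–Campbell–Hausdorff formula give

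$$\phi\circ W_\epsilon=\exp(Z_\epsilon)\phi+\epsilon^kV^\nu\phi\pmod{\epsilon^{k+1}}.$$

Here $V^\nu$ is the same bracket expression formed for $\nu$, and $Z_\epsilon$ contains only fields of even degree. Take $\phi(\xi)=\xi^o$. By (13), $\exp(Z_\epsilon)\phi$ changes sign under $\tau$, so it vanishes at even states. Hence

$$W_\epsilon(\xi^e)^o=\epsilon^kV^\nu(\xi^e)+O(\epsilon^{k+1}).$$

Cauchy's estimates make this error uniform in $\nu$. They also show that the coefficient $V^\nu(\xi^e)$ is uniformly Lipschitz in $\xi^e$, and that $W_\epsilon-\mathrm{id}$ is $O(\epsilon)$-Lipschitz. This proves (14) with $v_m=V^{\nu_m}(0)$. Finally, $v_m$ is a Cauchy integral of $W_\epsilon(0)^o$ over a fixed circle in $\epsilon$. It converges to $V(0)$ by Lemma 10(d) and dominated convergence. ∎

#### B.3.4 Assembling the schedule

**Lemma 13.** *For every $v\in\mathcal V_N$ there are schedules in $\mathcal Q$, one for each large $m$, that satisfy (ii)–(iv) of Theorem 4, converge to interpolators, and have $\|f^{(\infty)}-f_\Theta-Lv\|_\infty\to0$.*

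*Proof.* Write $v=\sum_kV_k(0)$, where $V_k\in\mathfrak g_k$ and $k\le N$ is odd. The schedule has three phases.

*Phase 1.* The vector $\sqrt m\,r_0$ is nonzero and independent of $m$. Use one block to reach the residual $m^{-1/2}r_*$. Then halve the amplitude until it lies in $[1/m,2/m)$. In this phase $\sum_t\|r_t\|^2=O(1/m)$, and the final residual is $O(1/m)$. By (10), the final state is $\pi_0+O(1/m)$.

*Phase 2.* For each odd $k\le N$, run the pulses that Lemma 12 gives for $V_k$, with $\epsilon=m^{-1/(2k)}$. For a pulse of amplitude $\lambda$, choose the depth so that $2^{-M}|\lambda|\in[1/m,2/m)$.

Before each pulse, the residual must be multiplied by a factor in the compact set $\pm[1/2,2]$. By Lemmas 9 and 10, finitely many blocks cover all these factors. Each such block moves the state by $O(1/m)$. By (11), using a finite depth also causes an error of $O(1/m)$.

The number of pulses is fixed and the pulse maps are uniformly Lipschitz, so the total error is $O(1/m)$. Applying (14) once for each $k$, with $\epsilon^k=m^{-1/2}$, shows that the phase ends in a state with

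$$\sqrt m\,\xi^o=\sqrt m\,\pi_0+v+o(1),\qquad\|\xi^e\|=O(m^{-1/(2N)}).\tag{15}$$

*Phase 3.* Use $\bar q$ forever. By Lemma 8, the residual tends to zero, and the state converges after moving by $O(1/m)$. So (15) also holds in the limit.

By (9) and (15),

$$f^{(\infty)}=f_{\rm lin}+L_{\nu_m}v+o(1)=f_\Theta+Lv+o(1)$$

uniformly on $\mathcal X$. The first two phases contain $O(\log m)$ blocks of bounded length, which gives (ii). All states have norm $O(m^{-1/(2N)})$, and the NTK is a uniformly Lipschitz function of the state near $0$, which gives (iii). The residuals are bounded by finitely many geometric series with largest term $O(m^{-1/(2N)})$. Since $\mathcal E=\frac m{2n}\sum_t\|r_t\|^2$, this gives (iv). ∎

### B.4 Proofs for Section 5: The Reachable Functions

In this subsection $\nu=\gamma$. Let $H(\xi,u)=D_\xi(J(\xi)u)$ and $H_u=H(0,u)$. Differentiating the definition of $J$ gives

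$$H_u(a,\zeta,c)=(\langle w_u,\zeta\rangle,\ a\,w_u,\ 0),\qquad\text{so}\qquad LH_u^{2k}J(0)e_i=\varphi_{u,k,i}\quad(k\ge1).\tag{16}$$

#### B.4.1 Powers of the Hessian are available

**Lemma 14.** *Let $\psi$ be a continuous linear functional on $\mathcal B$ that vanishes on the even states, on the range of $J(0)$, and on $\mathcal V_N$. Then $\psi H_u^jJ(0)=0$ for all $u\in\mathbb R^n$ and all $j\le N-1$.*

*Proof.* **Step 1: varying a pulse.** For a variation $\delta p$ of the pulse parameter, define the vector field

$$\Xi_\lambda=(D_\xi P_{\lambda,p})^{-1}D_pP_{\lambda,p}\,\delta p.$$

Let $Z=\sum_k\lambda^kV_{p,k}$. Differentiating (12) in $p$ gives

$$\Xi_\lambda=(D_pe^Z\,\delta p)\,e^{-Z}=\sum_{l\ge0}\frac{(\operatorname{ad}Z)^l}{(l+1)!}\,D_pZ\,\delta p.$$

The coefficient of $\lambda^k$ in $\Xi_\lambda(0)$ is thus a limit of difference quotients of vectors $V(0)$ with $V\in\mathfrak g_k$. For even $k$ these vectors are even states by (13), and for odd $k\le N$ they lie in $\mathcal V_N$. Hence

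$$\psi(\Xi_\lambda(0))=O(|\lambda|^{N+1}\|\delta p\|).\tag{17}$$

**Step 2: varying the free step.** Let $U(\xi,\lambda,s)$ be the state just before the free step, in the limit of infinite depth. It is holomorphic and equals $\xi+O(|\lambda|)$, by the argument used for (11). The vector $U(0,\lambda,s)$ is a sum of increments $J(\xi_t)u_t$ with $\xi_t=O(|\lambda|)$ and $\sum_t\|u_t\|=O(|\lambda|)$. Since $\psi J(0)=0$,

$$\psi(U(0,\lambda,s))=O(|\lambda|^2).\tag{18}$$

Fix real $\lambda\ne0$ and real $p=(s,q)$. Put

$$\hat\xi=U(0,\lambda,s),\qquad u=-\eta\lambda Qs,\qquad T=(I+H(\hat\xi,u))^{-1}J(\hat\xi),\qquad S=DF(\hat\xi)T.$$

For $v\in\mathbb R^n$, vary the starting state and the parameter by

$$\delta\xi=(D_\xi U)^{-1}(\lambda Tv-D_sU\,Sv),\qquad\delta s=Sv,\qquad\delta q_i=\frac{v_i-\eta q_i(Sv)_i}{\eta s_i}.$$

Then $\delta\hat\xi=\lambda Tv$ and $\delta u=-\lambda v$. By (6), the pair after the free step does not change to first order:

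$$\delta\xi'=(I+H(\hat\xi,u))\lambda Tv-\lambda J(\hat\xi)v=0,\qquad\delta r'=\lambda Sv-DF(\hat\xi)\lambda Tv=0.$$

For fixed $\lambda$, the rest of the pulse depends only on this pair. The variation is admissible when $\sum_i\delta q_i=0$. In that case $D_\xi P\,\delta\xi+D_pP\,\delta p=0$, that is, $\delta\xi=-\Xi_\lambda(0)$.

Define two linear forms on $\mathbb R^n$ by

$$\omega=\psi\,(D_\xi U)^{-1}\big(T-\lambda^{-1}D_sU\,S\big),\qquad\chi(v)=\sum_i\Big(\frac{\lambda v_i}{s_i}+\frac{u_i(Sv)_i}{s_i^2}\Big).$$

They satisfy $\psi(\delta\xi)=\lambda\,\omega(v)$ and $\chi(v)=\eta\lambda\sum_i\delta q_i$. By (17), $|\omega(v)|\le C|\lambda|^N\|v\|$ on $\ker\chi$. Also $\|\chi\|\le C|\lambda|$. Applying $\omega$ to the vector $\chi(v')v-\chi(v)v'\in\ker\chi$ gives

$$\omega\wedge\chi=O(|\lambda|^{N+1}).\tag{19}$$

**Step 3: removing the constraint on the weights.** The formulas for $\omega$ and $\chi$ are holomorphic in the independent variables $(\lambda,s,u)$ near $(0,r_*,0)$. The factor $\lambda^{-1}$ causes no singularity, because $U(\xi,0,s)=\xi$.

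The normalization $\sum_iq_i=1$ says that $\lambda=-\eta^{-1}\sum_iu_i/s_i$. After this substitution, $\omega\wedge\chi$ is holomorphic in $(s,u)$ near $(r_*,0)$. For each real $s$, (19) shows that it is $O(\|u\|^{N+1})$ along all rays in an open cone of vectors $u$. A homogeneous polynomial that vanishes on an open cone is zero. So all Taylor terms in $u$ of degree at most $N$ vanish identically.

We may therefore restrict to $u\perp1/s$, where $\lambda=0$. There $\hat\xi=0$ and $D_\xi U=I$, and (18) gives

$$\omega=\sum_{j\ge0}(-1)^j\,\psi H_u^jJ(0),\qquad\chi=(u/s^2)^\top\Theta+O(\|u\|^2).$$

Suppose the lemma fails. Let $j\le N-1$ be the least index for which the polynomial $\omega_j(u)=\psi H_u^jJ(0)$ is nonzero. The term of degree $j+1$ in $\omega\wedge\chi$ gives

$$\omega_j(u)\wedge(u/s^2)^\top\Theta=0\qquad\text{whenever $s$ is near $r_*$ and }u\perp1/s.\tag{20}$$

Consider the vectors $u$ that have no zero entry and are orthogonal to $1/s$ for some such $s$. They form a nonempty open set. Fix one of them. Since $n\ge3$, the hyperplane $u^\perp$ has dimension at least two. It thus contains two nonparallel admissible vectors $1/s$ and $1/\tilde s$, and these have the same sign pattern. Then $u/s^2$ and $u/\tilde s^2$ are nonparallel, so (20) forces $\omega_j(u)=0$. Hence $\omega_j$ vanishes on an open set, a contradiction. ∎

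Define the continuous projection $\Pi g=g-\Theta(\cdot,X)\Theta^{-1}g(X)$ on $C(\mathcal X)$. Its range is the space of functions that vanish on the training inputs. By (13), this range contains $L\mathcal V_N$.

Suppose a signed measure $\mu$ annihilates $L\mathcal V_N$ and all $\Theta(\cdot,x_i)$. Then $\psi(\xi)=\int L\xi\,d\mu$ satisfies the hypotheses of Lemma 14. By (16), $\mu$ annihilates $\varphi_{u,k,i}$ whenever $2k+1\le N$. By the Hahn–Banach theorem, these functions lie in the closure of $L\mathcal V_N+\operatorname{span}_i\Theta(\cdot,x_i)$. Applying $\Pi$ gives

$$\Pi\varphi_{u,k,i}\in\overline{L\mathcal V_{2k+1}}.\tag{21}$$

#### B.4.2 Density

**Lemma 15.** *The functions $\varphi_{u,k,i}$ in (5) span a dense subspace of $C(\mathcal X)$.*

*Proof.* Let a signed measure $\mu$ annihilate all of them. Put $\Psi(z)=\int\sigma(\langle z,\tilde x\rangle)\,d\mu(x)$, which is bounded, continuous and odd. Then $\mathbb E[\Psi\sigma_1\|w_u\|^{2k}]=0$ for all $u$ and all $k\ge1$.

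With an independent standard Gaussian vector $G$,

$$(2k-1)!!\,\|w_u\|^{2k}=\mathbb E_G\Big(\sum_iu_i\sigma_i'\langle G,\tilde x_i\rangle\Big)^{2k}.$$

For $|\alpha|=k$, the coefficient of $u^{2\alpha}$ is a positive constant times $\prod_i(\sigma_i')^{2\alpha_i}$. Let $\Gamma(z)=(\sigma_i'(z)^2)_{i\le n}$. The image of the signed measure $\Psi\sigma_1\Gamma_1\,d\gamma$ under the bounded map $\Gamma$ therefore has all moments zero. This means that

$$\mathbb E[\Psi\sigma_1\Gamma_1\mid\Gamma]=0.$$

By Assumption 1, $\Gamma(z)$ determines all $|t_i|$, where $t_i=\langle z,\tilde x_i\rangle$. Number the inputs so that the first $d+2$ are in general position. Then $t_1,\dots,t_{d+1}$ are coordinates for $z$, and $t_{d+2}=\sum_{i\le d+1}c_it_i$ with all $c_i\ne0$. Changing the signs of some but not all of $t_1,\dots,t_{d+1}$ preserves $|t_{d+2}|$ only on a finite union of hyperplanes.

So $\Gamma(z)$ determines $z$ up to one global sign, outside a null set. The even function $\Psi\sigma_1\Gamma_1$ is therefore almost surely a function of $\Gamma$, and it equals its conditional expectation, which is zero. Since $\sigma_1\Gamma_1\ne0$ almost everywhere, $\Psi=0$. Lemma 7 gives $\mu=0$. ∎

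#### Proof of Theorem 4

By Lemma 15 and (21), the union of the spaces $L\mathcal V_N$ is dense in the range of $\Pi$. This range contains $g-f_\Theta$. Choose $N$ and $v\in\mathcal V_N$ with $\|g-f_\Theta-Lv\|_\infty\le\delta/2$, and apply Lemma 13. ∎

#### Proof of Corollary 5

For large $k$, the functions

$$g_k(x)=\hat g(x)+\sum_i(y_i-\hat g(x_i))\max\{0,\,1-k\|x-x_i\|\}$$

interpolate the data. They are uniformly bounded and converge to $\hat g$ off the training inputs. Apply Theorem 4 to $g_k$ with $\delta=1/k$, and let $k$ grow sufficiently slowly with $m$. Dominated convergence gives the claim for all the stated test distributions at once. ∎

#### Proof of Theorem 6

It suffices to show that $\Pi\varphi_{e_1,1,1}\ne0$. Then (21) gives some $v\in\mathcal V_3$ with $\|Lv\|_\infty=2$. Lemma 13 with $N=3$ and Corollary 3(i) then prove the theorem.

Suppose instead that $\varphi_{e_1,1,1}=\sum_jc_j\Theta(\cdot,x_j)$ on $\mathcal X$. Define the bounded odd function

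$$A(t)=\big(\|\tilde x_1\|^2\sigma'(t)^2-c_1\big)\sigma(t).$$

It is not identically zero, because $\sigma'$ is not constant.

Let $G\sim\mathcal N(0,1)$. For odd $k$, the $k$-th Hermite coefficient of $\sigma(tG)$ is a nonzero constant times $t^k\,\mathbb E\sigma^{(k)}(tG)$. This is real analytic in $t>0$. It is not identically zero, by uniqueness of the Laplace transform, since $\sigma^{(k)}$ is even and nonzero. We can therefore choose a centered sphere in $\mathcal X$ on which all odd Hermite coefficients of $\sigma(\|\tilde x\|G)$ are nonzero.

On this sphere, the supposed identity has the form $\sum_jh_j(\langle x,x_j\rangle)=\text{const}$, where

$$h_1(\langle x,x_1\rangle)=\mathbb E\big[A(\langle z,\tilde x_1\rangle)\,\sigma(\langle z,\tilde x\rangle)\big].$$

The degree-$k$ spherical harmonic component of the $j$-th summand is a multiple of $C_k(\cos\angle(x,x_j))$, where $C_k$ is the Gegenbauer polynomial with $C_k(1)=1$. Since $d\ge3$, $C_k(t)\to0$ for $|t|<1$. The matrix $(C_k(\cos\angle(x_i,x_j)))_{ij}$ thus tends to the identity. For large $k$ each component must therefore vanish separately, and so $h_1$ is a polynomial.

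By Mehler's formula, $h_1$ is a power series in the correlation of $\langle z,\tilde x\rangle$ and $\langle z,\tilde x_1\rangle$. On the sphere, this correlation is a nonconstant affine function of $\langle x,x_1\rangle$. The coefficients of the series are the products of the Hermite coefficients of $A(\|\tilde x_1\|G)$ and $\sigma(\|\tilde x\|G)$. By the choice of the sphere, $A(\|\tilde x_1\|G)$ has only finitely many nonzero Hermite coefficients. So $A$ is a bounded odd polynomial and hence zero, a contradiction. ∎
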